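# The cost of confirmation in conservative multi-stage group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group testing algorithm is *conservative* if every defective item is confirmed by a test of its own. We study noiseless, zero-error algorithms with items independently defective with probability $p$, letting the number of items tend to infinity and then $p\to0$. For every fixed number $s\ge3$ of stages, with all confirmations made in one stage, we prove that the optimal expected number of tests per item is $H(p)+p+o(p)$, where $H$ is the binary entropy. With three stages the same formula holds whenever the confirmations are made. If they are spread over a fixed number $u$ of stages, the excess over $H(p)$ is at most $(2^{1-u}+2^{8-s}+o(1))p$ for fixed $s\ge7$. It is at least $(c\,100^{-u}-o(1))p$, for an absolute constant $c>0$, however many stages are used. In this limit, therefore, $\Theta(\log(1/\epsilon))$ stages are necessary and sufficient to come within $\epsilon$ tests per defective of the counting bound.

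## 1 Introduction

### 1.1 Group testing

We have $n$ items, each independently defective with probability $p$. A test examines a pool of items, and is positive exactly when the pool contains a defective. We must identify the defective set $X$ with certainty, and we wish to minimise the expected number of tests $\mathbb ET$. The problem is due to Dorfman [7]; see [3] for a survey.

Throughout, $q=1-p$, $k=pn$ and $L=\log(1/p)$, and logarithms are to base 2. The *counting bound* says that $\mathbb ET\ge nH(p)$. We call

$$R=\mathbb ET-nH(p)$$

the *redundancy* of an algorithm. We work in the linear regime at low prevalence, so asymptotic notation refers to $n\to\infty$ followed by $p\to0$. The exceptions are $o(n)$ and "with high probability", which refer to $n\to\infty$ at a fixed small $p$.

### 1.2 Conservative multi-stage testing

Tests are performed in *stages*, and the pools of a stage may depend only on the results of earlier stages. An item is *cleared* once it has been in a negative test.

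Aldridge [1] studied two-stage algorithms in which each defective must be tested alone in the second stage, so that no positive diagnosis rests on inference from pools. We extend his definition as follows. An algorithm has $s$ stages, some possibly empty, and at most $u$ of them are designated in advance as *confirmation stages*. It is *conservative* if, for every $X$, it identifies $X$ and tests each defective alone in some confirmation stage.

Let $A_{s,u}(p)$ be the infimum of $\mathbb ET/n$ over $n$ and over such algorithms. We write $s=\infty$ when the number of stages is unrestricted. Our upper bounds hold for all large $n$, and our lower bounds hold for every $n$. Randomisation does not help, since one can fix the best random seed.

The quantity studied in [1] is $A_{2,1}$. It satisfies $A_{2,1}(p)\sim H(p)/\ln2$, as Mézard and Toninelli [10] had shown for ordinary two-stage testing. The redundancy per defective is therefore unbounded with two stages. Particular schemes with more stages are analysed in [5, 15]. Fully adaptive nested algorithms come close to the counting bound [2, 14], but they infer some defectives without confirming them.

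The closest algorithms to ours are those of Scarlett [11] and Coja-Oghlan et al. [6]. These recover $X$ approximately and then correct the estimate. They attain the counting bound to first order, in the sparse regime and with small error probability. At that precision the $k$ confirmations disappear into the error term. To find out what confirmation costs, we need the optimum to within $o(k)$ tests.

### 1.3 Main results

**One confirmation stage** costs exactly one test per defective. For every fixed $s\ge3$,

$$A_{s,1}(p)=H(p)+p+o(p).$$

**Three stages** cost the same even if confirmations are allowed at any time:

$$A_{3,3}(p)=H(p)+p+o(p).$$

Both statements follow from Theorems 3 and 7.

**Several confirmation stages** make the cost exponentially small, and no smaller. There is an absolute constant $c>0$ such that, for fixed $u\ge1$ and $s\ge7$,

$$c\,100^{-u}-o(1)\ \le\ \frac{A_{\infty,u}(p)-H(p)}p\ \le\ \frac{A_{s,u}(p)-H(p)}p\ \le\ 2^{1-u}+2^{8-s}+o(1).$$

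This follows from Theorems 4 and 6. Taking $u=s$ gives the $\Theta(\log(1/\epsilon))$ law in the abstract.

The lower bounds do not follow by adding $k$ to the counting bound, because confirmatory tests can carry information. Suppose that $2m$ items remain uncleared, and that every $m+1$ of them are known to include a defective. For small $p$ their defective set is nearly a uniform $m$-subset. Testing them individually then confirms $m$ defectives and wastes only $O(\log m)$ tests. Our main task is to show that no efficient algorithm with a bounded number of stages can profit from such positions.

We do not determine the base of the exponential, which our bounds place between 2 and 100. Nor do we know whether the formula for $A_{s,1}$ extends to $s=\infty$. The results concern test counts only: our first stage is decoded by exhaustive search, and the prevalences needed are far below those met in practice.

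## 2 Algorithms for conservative multi-stage testing

### 2.1 The first stage and the last two

All our algorithms estimate and then correct, as in [11]. Scarlett and Cevher [12] showed that a Bernoulli design achieves approximate recovery at the counting bound to first order. We need a second-order version.

**Lemma 1.** *For small $p$, there is a nonadaptive design with $nH(p)+O(k/L)$ tests whose results give, with high probability, an estimate of $X$ that misclassifies at most $3k/L^2$ items.*

*Proof.* Use $T=\lceil k(L+\log e+4/L)\rceil$ tests, and put each item in each test independently with probability $1-2^{-1/k}$. A set of $xk$ items then misses a given test with probability $2^{-x}$. Output any set that is consistent with the results and has size within $n^{2/3}$ of $k$. We may fix an $X$ of such a size, and assume that $T/2+o(n)$ tests are negative.

For $S\subseteq X$, put $\alpha=|S|/k$ and $\mu=\min(\alpha,1-\alpha)$. Let $P_S$ be the number of positive tests that miss $S$. Set $\alpha_0=L^{-2}$ and $\xi=L^{-1/3}$. With high probability, every $S$ with $\mu\ge\alpha_0$ satisfies

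$$P_S\ge\left(2^{-\alpha}-\tfrac12-\xi\mu\right)T-o(n).\tag{1}$$

To see this, apply the Chernoff bound to the number of tests meeting $S$ if $\alpha\le1/2$, and to $P_S$ itself otherwise. The failure probability is $\exp(-\Omega(\xi^2\mu kL))$, while there are only $\exp(O(\mu k\log L))$ sets $S$ of this size. If $\alpha<\alpha_0$, then enlarging $S$ and using (1) gives $P_S\ge(1/2-2\alpha_0)T-o(n)$.

Now fix the tests in which the members of $X$ lie. Consider a rival set $X'$ with $X'\cap X=S$ and $\alpha\le1-\alpha_0$, and put $z=2^{\alpha-1}$. The set $X'\setminus X$ must miss every negative test and meet every test counted by $P_S$. This has probability $2^{-E+o(n)}$, where

$$E=\frac{1-\alpha}2\,T+P_S\log\frac1{1-z}.$$

For a given $\alpha$, the logarithm of the number of rivals is at most

$$(1-\alpha)k(L+\log e)+2kH(\alpha)+o(n).\tag{2}$$

If $\alpha<\alpha_0$, then $E\ge(1-\frac52\alpha_0)T-o(n)$. This exceeds (2) by $\Omega(k/L)$.

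If $\mu\ge\alpha_0$, let $\varphi(z)=z\log z-(1-z)\log(1-z)$. This function is strictly concave on $[1/2,1]$ and vanishes at both ends, so $\varphi(z)=\Omega(\mu)$. Moreover

$$\left(2^{-\alpha}-\tfrac12\right)\log\frac1{1-z}=\frac{1-\alpha}2+\frac{\varphi(z)}{2z},\qquad \log\frac1{1-z}=O(\log L).$$

So (1) gives $E\ge(1-\alpha)T+\Omega(\mu kL)$. Since $H(\alpha)=O(\mu\log L)$, this exceeds (2) by $\Omega(\mu kL)$.

By a union bound, with high probability every possible output has $\alpha>1-\alpha_0$. ∎

We also apply Lemma 1 to disjoint *blocks* of a fixed size $b$, treating each block as an item of prevalence $1-q^b$. This takes

$$nH(p)-k\log b+o(k)\tag{3}$$

tests. With high probability it *flags* the blocks that contain a defective, up to $O(k/L^2)$ mistakes, and only $O(pk)$ defectives share a block with another.

**Lemma 2.** *Suppose an algorithm has confirmed some defectives and listed some other items as suspects. Suppose that, with high probability, these account for all but $O(k/L^2)$ defectives. Then it can finish conservatively in two more stages, only the second being a confirmation stage. The expected further cost is one test per suspect, plus $o(k)$.*

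*Proof.* Let $k'=\lceil k/L^{3/2}\rceil$. Make $\lceil e(k'+1)\ln(n/k')\rceil=o(k)$ pools. Put each item that is neither confirmed nor a suspect in each pool independently with probability $1/(k'+1)$.

If at most $k'$ of these items are defective, then each pool clears a given nondefective with probability at least $1/(e(k'+1))$. At most $2k'$ of these items then remain uncleared on average. In the last stage, test alone every item that is neither cleared nor confirmed. This is always correct, and the event that more than $k'$ defectives were missed adds $o(n)$ to the expected cost. ∎

### 2.2 Three and four stages

**Theorem 3.** *We have $A_{3,1}(p)\le H(p)+p+o(p)$ and $A_{4,2}(p)\le H(p)+\frac12p+o(p)$.*

*Proof.* For three stages, take the estimate of Lemma 1 as the list of suspects in Lemma 2.

For four stages, flag blocks of size 2, which by (3) takes $nH(p)-k+o(k)$ tests. In a confirmation stage, test the first item of each flagged block, using $k+o(k)$ tests. Where the result is negative, make the second item a suspect. There are $k/2+o(k)$ suspects, and Lemma 2 applies. ∎

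### 2.3 The ladder algorithm

**Theorem 4.** *For fixed $s\ge7$ and $u\ge1$,*

$$A_{s,u}(p)\le H(p)+\left(2^{1-u}+2^{8-s}\right)p+o(p).$$

Sterrett's procedure [13] tests the members of a positive pool one at a time. This would waste nothing if their probabilities of being the defective were $\frac12,\frac14,\frac18,\dots$. We create these probabilities by deliberately contaminating pools with items from another block. The contaminated tests also help to search that block, which pays for them.

*Proof.* Fix a small $\epsilon>0$, a power of two $M\ge1/\epsilon$ and an integer $g\ge1/\epsilon$. Let $N=\lfloor(1-\epsilon)2^\nu\rfloor$, where $\nu$ is a sufficiently large integer. Put $Q=gNM$ and $v=s-7$. None of these depends on $p$.

*Stage 1.* Divide a fraction $g/(g+1)$ of the items into *main blocks* of size $NM$, and the rest into *helper blocks* of size $2^Q$. Flag blocks in each population. By (3), this takes

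$$nH(p)-\frac{k}{g+1}\bigl(Q+g\log(NM)\bigr)+o(k)\tag{4}$$

tests. Form as many *teams* as possible, each consisting of $g$ flagged main blocks and one flagged helper block. Call a team *sound* if each of its blocks has exactly one defective.

With high probability there are $k/(g+1)+O(k/L^2)$ teams, all but $O(k/L^2)$ are sound, and all but $O(k/L^2)$ defectives lie in sound teams. We spend a bounded number of tests on any team, abandoning it if its results are impossible for a sound team. So only sound teams matter for the cost. Conditional on Stage 1 and on the number of defectives in every block, their defectives have independent uniform positions.

Label the items of a main block $(i,x)$, with *ladder* $i\in[N]$ and *rung* $x\in[M]$, and let its defective be $(i^*,x^*)$. Label the helper block by $\{0,1\}^Q$, and allot one coordinate to each item of each main block in the team. Let $P(i,y)$ be the set of helper items with a 1 in the coordinate allotted to $(i,y)$. Let $Z(i,y)$ be that coordinate of the helper defective. The $Z(i,y)$ are independent fair bits. We treat each main block as follows.

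*Stage 2.* For every $(i,y)$, test the pool

$$P(i,y)\cup\{(i,x):x\ge y\}.$$

This takes $NM$ tests. Let $\ell_i$ be the number of consecutive positive results on ladder $i$, starting from rung 1, and put $\ell=\ell_{i^*}$. Then $\ell\ge x^*$, and

$$\mathbb P(\ell-x^*\ge h\mid x^*)\le2^{-h}\quad(h\ge0),\qquad\mathbb P(\ell=M)\le2/M.\tag{5}$$

*Stage 3.* Find $\ell$ with $\log M$ tests. For each binary digit, pool the ladders with $\ell_i\ge1$ for which that digit of $\ell_i-1$ is 1.

*Stage 4.* Number the $N_\ell$ ladders with $\ell_i=\ell$ in binary, and find $i^*$ in the same way with $\lceil\log N_\ell\rceil$ tests.

The other ladders have independent run lengths, equal to $h<M$ with probability $2^{-h-1}$ and to $M$ with probability $2^{-M}$. So with probability tending to 1 as $\nu\to\infty$, we have $N_h\le2^{\nu-h-1}$ for all $h<M$, and $N_M\le2^{\nu-M}$. Using (5), the expected cost of this stage is at most $\log N-\mathbb E\ell-1+O(\epsilon)$.

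*Stages 5 to $v+4$.* Test $(i^*,\ell),(i^*,\ell-1),\dots$ alone, one per stage, stopping at a positive result. The first $\min(u-1,v)$ of these are confirmation stages. A defective found in a later one becomes a suspect; by (5), this has probability at most $2^{1-u}$. Let $f=\min(v,\ell-x^*)$ be the number of negative results.

*Stage $v+5$.* Test $P(i^*,y)$ for each $y\le\ell-f$. These tests and the $f$ negative tests number exactly $\ell$ in all. As $x^*\le\ell-f$, every other bit $Z(i,y)$ was observed directly in Stage 2. The helper defective is now known, and we make it a suspect.

If the main defective has not been found, let $z$ be the largest $y\le\ell-v$ with $Z(i^*,y)=0$, or 1 if there is none. The Stage 2 test at $(i^*,z)$ was positive, so $z\le x^*$. Make suspects of the items on rungs $z,\dots,\ell-v$ of ladder $i^*$. There are

$$1+(\ell-v-x^*)+(x^*-z)$$

of them. By (5), the second term contributes at most $2^{-v}$ to the expected cost. Given $x^*$, the third has mean at most 1 and depends only on the bits at rungs up to $x^*$. The event that the defective was not found depends on the higher bits and has probability at most $2^{-v}$. So the third term also contributes at most $2^{-v}$.

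*The last two stages* are those of Lemma 2, making $v+7=s$ in all.

Counting one test for each suspect, the expected cost of a main block after Stage 1 is at most

$$NM+\log M+(\log N-\mathbb E\ell-1)+\mathbb E\ell+1+2^{1-u}+2^{1-v}+O(\epsilon).$$

Here the term $+1$ is the positive individual test if the defective was found, and the first suspect otherwise. Adding the helper suspect, a team costs at most

$$Q+g\log(NM)+g\bigl(2^{1-u}+2^{8-s}+O(\epsilon)\bigr).$$

The first two terms cancel the saving in (4). Letting $p\to0$ and then $\epsilon\to0$ completes the proof. ∎

## 3 Lower bounds

In this section algorithms are deterministic. We assume $R\le k$, since otherwise there is nothing to prove.

### 3.1 Consequences of small redundancy

Write $\mathbb H$ for the entropy of a random variable. The *deficiency* of a collection $S$ of random bits is $D(S)=|S|-\mathbb H(S)$, which is its relative entropy from the uniform law. We use the fractional form of Shearer's inequality [9]. If subcollections $S'\subseteq S$ have weights $\omega_{S'}\ge0$, with total weight at most 1 on each bit, then

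$$\sum_{S'}\omega_{S'}D(S')\le D(S).\tag{6}$$

(Add singletons to make every total exactly 1, and apply the usual statement.)

Let $Y_j$ be the results of stage $j$, and $Y_{<j}$ those of the earlier stages.

**Lemma 5.**

1. *Conditional on $Y_{<j}$, the deficiency of $Y_j$ has expectation at most $R$.*
2. *Fix $\theta>1/2$. The expected number of tests whose conditional probability of being positive exceeds $\theta$ is $O(R)$. We may condition either on all earlier stages or, after ordering each stage, on all earlier tests.*
3. *If $I$ is determined by $Y_{<j}$ and its members are tested alone in stage $j$, then $\mathbb E|I|\le2.1\,\mathbb E|X\cap I|+O(R)$.*

*Proof.* The full list of results and $X$ determine each other. By the chain rule, $R$ is the sum of the expected conditional deficiencies of the stages. It is also the corresponding sum over single tests. With (6), this gives parts 1 and 2.

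For part 3, let $x_i=\mathbb P(i\in X\mid Y_{<j})$. Then $\mathbb E\sum_{i\in I}(1-H(x_i))\le R$. On $[0,1]$, the function $1-2.1x$ is at most a constant multiple of $1-H(x)$. ∎

### 3.2 Lower bound for several confirmation stages

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every $u\ge1$,*

$$A_{\infty,u}(p)\ge H(p)+c\,100^{-u}p-O(p/L).$$

The idea is that an efficient confirmation stage has nearly uniform results. It must therefore leave many earlier positive tests unexplained. Each of these contains a defective that has still to be confirmed.

*Proof.* Fix a confirmation stage, and let $Y$ be all the results before it. Let $C$ be the set of defectives already confirmed. Let $I$ be the set of uncleared items outside $C$ that are tested alone in this stage. Both sets are determined by $Y$. Put

$$B=X\setminus(C\cup I),\qquad K=\mathbb E|X\cap I|,\qquad V=\mathbb E|B|.$$

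We will show, with absolute implied constants, that

$$K\le99V+O(R+k/L).\tag{7}$$

The expected number of unconfirmed defectives is $K+V$ before this stage and $V$ after it. It starts at $k$ and ends at 0. Iterating (7) therefore gives $k\le100^u\,O(R+k/L)$, which proves the theorem.

Order the tests that make up $Y$. Let $\rho_t$ be the probability that test $t$ is positive given the preceding results. Let $\pi_t$ be the same probability given also the set $C$. Call $t$ *open* if it is positive, misses $C$, and has $\rho_t\le0.51$. Give each open test the weight

$$w_t=\log\frac e{\pi_t}\le\log\frac1{\pi_t}+\frac32\log\frac1{\rho_t}.$$

*The total weight is large.* Comparison with the prior law shows that any random set $S$ of items has $\mathbb H(S)\le L\,\mathbb E|S|+O(k)$. Also $\mathbb E|I|=O(k)$ by Lemma 5. Hence

$$kL\le\mathbb H(X)\le\mathbb H(C)+\mathbb H(Y\mid C)+\mathbb E|I|+\mathbb H(B)\le\mathbb H(Y\mid C)+(k-K)L+O(k).$$

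Now $\mathbb H(Y\mid C)=\mathbb E\sum_tH(\pi_t)$. Tests meeting $C$ contribute nothing, and tests with $\rho_t>0.51$ contribute $O(k)$ by Lemma 5. For the rest we use $H(\pi)\le\pi\log(e/\pi)$. This gives

$$\mathbb E\sum_{t\text{ open}}w_t\ge KL-O(k).$$

*Few items carry much weight.* For an item $i$, consider the products over the tests in $Y$

$$\Phi_i=\prod_{t\ni i}\frac{\mathbf 1[t\text{ positive}]}{\pi_t},\qquad\Psi_i=\prod_{t\ni i}\frac{\mathbf 1[t\text{ positive}]}{\rho_t},$$

with $0/0=0$. Each is the final value of a nonnegative supermartingale started at 1, the first being conditional on $C$. So both have mean at most 1. If $i$ is uncleared, then $\log x\le x$ gives

$$\sum_{t\ni i,\ t\text{ open}}w_t\le\log\Phi_i+\tfrac32\log\Psi_i\le\tfrac52L+p\Phi_i+\tfrac32p\Psi_i.$$

We can therefore lower the weights, by $O(k)$ in expected total, so that no uncleared item carries more than $\frac52L$. Dividing by $\frac52L$ gives weights $\omega_t\ge0$ on the open tests. They are determined by $Y$, put total weight at most 1 on each uncleared item, and satisfy

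$$\mathbb E\sum_t\omega_t\ge\tfrac25K-O(k/L).$$

*Many open tests meet $B$.* Condition on $Y$. Let $m_t=|t\cap I|$, and let $D_t$ be the deficiency of the statuses of the items in $t\cap I$. If these items are all nondefective, the open test $t$ must meet $B$. When $m_t\le6$, either this has probability at least $0.95\cdot2^{-m_t}$, or Pinsker's inequality bounds $D_t$ below by an absolute constant. Since $2^{-m}\ge(7-m)/64$ for every integer $m\ge0$, in all cases

$$\mathbb P(t\cap B\ne\emptyset\mid Y)\ge\frac{0.95}{64}(7-m_t)-O(D_t).$$

Multiply by $\omega_t$, sum over $t$ and take expectations. The left side is at most $V$. On the right, $\sum_t\omega_tm_t\le|I|$, while $\mathbb E\sum_t\omega_tD_t\le R$ by (6) and Lemma 5. Using part 3 of that lemma,

$$V\ge\frac{0.95}{64}(2.8K-2.1K)-O(R+k/L).$$

This implies (7). ∎

### 3.3 Lower bound for one confirmation stage

**Theorem 7.** *For every fixed $s$, we have $A_{s,1}(p)\ge H(p)+p-o(p)$. The same bound holds for $A_{3,3}(p)$.*

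Let $U$ be the set of items still uncleared at the confirmation stage. We will describe $X$, given the earlier results, in about $|U|-k$ bits. The saving comes from batches with exactly one defective, since a batch of size $f$ then needs only $\log f\le f-1$ bits.

To find such batches we use two lemmas. The first says that an efficient stage rarely puts many items in nearly the same tests. It concerns typical *items*, and the second lemma transfers such facts to typical *defectives*.

Fix a stage $j$, and parameters $0<\delta<1$ and $d>1$. Let $U_j$ be the set of items uncleared before this stage. A test $t$ of the stage is *ordinary* if $p|t\cap U_j|\le1$. For $i\in U_j$, let $\mathcal N_i$ be the set of ordinary tests containing $i$, and put $r_i=|\mathcal N_i|$. Let

$$\Gamma_i=\bigl\{b\in U_j\setminus\{i\}:|\mathcal N_i\cap\mathcal N_b|\ge\delta\max(r_i,d)\bigr\}.$$

Call $i$ *crowded* if $p|\Gamma_i|>d^{-1/2}$. All of this is determined by $Y_{<j}$.

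**Lemma 8.**

1. *The expected number of tests in stage $j$ that are not ordinary is $O(k)$.*
2. *The expected number of $i\in U_j$ with $r_i\ge d$ and at least $3r_i/4$ positive tests in $\mathcal N_i$ is at most $24n/d$.*
3. *The expected number of crowded items is at most $324n/(\delta^4\sqrt d)$.*

*Proof.* Condition on $Y_{<j}$. Then $X$ has the prior law on $U_j$, conditioned on the increasing event that it meets every earlier positive test. Under a product law, an increasing and a decreasing event are negatively correlated. This is Harris's inequality [8], which also underlies the lower bounds of [1, 10]. So a test that is not ordinary is negative with probability at most $q^{1/p}\le1/e$. Part 1 now follows from Lemma 5.

Let $D_i$ be the deficiency of the results of $\mathcal N_i$. Giving each $\mathcal N_i$ weight $p$ puts total weight at most 1 on each test. So (6) and Lemma 5 give

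$$\mathbb E\sum_{i\in U_j}(D_i+2)\le R/p+2n\le3n.\tag{8}$$

Suppose an event determined by these results has probability $\eta$ under the uniform law. By data processing, its true probability $P$ satisfies $P\log(1/\eta)\le D_i+1$. With Hoeffding's inequality, this shows that for each fixed nonempty $\mathcal N\subseteq\mathcal N_i$,

$$\mathbb P\bigl(\text{the negative fraction of }\mathcal N\text{ differs from }\tfrac12\text{ by at least }\xi\bigr)\le\frac{D_i+2}{2\xi^2|\mathcal N|}.\tag{9}$$

Taking $\mathcal N=\mathcal N_i$ and $\xi=1/4$, and using (8), proves part 2.

For part 3, suppose $\Gamma_i\ne\emptyset$, so that $r_i\ge\delta d$. Put $\zeta=18(D_i+2)/(\delta^3d)$. Call $X$ *balanced* if the negative fraction of $\mathcal N_i$ differs from $1/2$ by less than $\delta/6$. By (9), $X$ is unbalanced with probability at most $\zeta$. For $b\in\Gamma_i$, let $E_b$ be the event that $X$ is balanced and at least a third of $\mathcal N_i\cap\mathcal N_b$ is negative. By (9) again, $\mathbb P(E_b)\ge1-2\zeta$.

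On $E_b$ we have $b\notin X$. The set $X\cup\{b\}$ gives the same $Y_{<j}$, and has $p/q$ times the probability of $X$. It is unbalanced, because adding $b$ turns at least $\delta r_i/3$ tests of $\mathcal N_i$ positive. In those tests $b$ is the only defective, so any one set arises in this way for at most $3/\delta$ choices of $b$. Summing over $b$ gives

$$p|\Gamma_i|(1-2\zeta)\le3\zeta/\delta.$$

Considering $\zeta\le1/4$ and $\zeta>1/4$ separately, we get $\min(1,p|\Gamma_i|)\le6\zeta/\delta$. Part 3 follows from (8) and Markov's inequality. ∎

A *state* is a function $\sigma$ of $X$ that specifies a set $W$ of *unexplored* items and the statuses of all other items. It may hold further information too. Its *divergence* is the expected relative entropy of the law of $X\cap W$ given $\sigma$ from the prior law on $W$. The chain rule gives two facts:

- Exploring a set of items determined by $\sigma$ does not increase the divergence.
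- Recording a further function $Z$ of $X$ increases it by $\mathbb H(Z\mid\sigma)$.

**Lemma 9.** *Let $\sigma$ have divergence at most $\Lambda k$, and let $G(x)\subseteq W$ be determined by $\sigma$ and a set of items $x$. Suppose a random set $S\subseteq X\cap W$ satisfies*

$$S\subseteq G(X\setminus S),\qquad\mathbb E|G(X\setminus S)|\le\gamma n,$$

*where $0<\gamma<1$. Then, for $p\le1/4$, we have $\mathbb E|S|\le(\Lambda+2)k/\log(1/\gamma)$.*

*Proof.* Fix $\sigma$. Let $\mathbb P_0$ keep the explored statuses and use the prior on $W$. Define

$$F(x)=\sum_{S'\subseteq x:\ S'\subseteq G(x\setminus S')}\gamma^{-|S'|}\,2^{-2p|G(x\setminus S')|/\gamma}.$$

Substituting $x'=x\setminus S'$ gives

$$\mathbb E_0F\le\sum_{x'}\mathbb P_0(x')\Bigl(1+\frac p{q\gamma}\Bigr)^{|G(x')|}2^{-2p|G(x')|/\gamma}\le1.$$

By the Gibbs variational inequality, the true expectation of $\log F(X)$ is at most the divergence. Keeping only the term $S'=S$ gives $\mathbb E|S|\log(1/\gamma)-2k\le\Lambda k$. ∎

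*Proof of Theorem 7.* Let $Y$ be the results before the confirmation stage, and let $U$ be the set then uncleared. The defective set $U$ would give the same results, so the confirmation stage must test every member of $U$ alone. Later stages are unnecessary, and we may take the confirmation stage to be stage $s$. Lemma 5 gives

$$R\ge\mathbb E|U|-\mathbb H(X\mid Y),\qquad\mathbb E|U|=O(k).\tag{10}$$

Fix $0<\epsilon<1/2$. Choose an integer $m$, depending only on $\epsilon$, with $16\,\mathbb E|U|/m\le\epsilon k$. Choose $0<\beta<1$ with $(1-\epsilon^m)^{1/(\beta m)}\le\epsilon$, and put $\delta=\beta^m/16$. Let $\Pi$ be a random set containing each item with probability $\epsilon$, independently of everything else.

**The exploration.** We construct states $\sigma_1,\dots,\sigma_s$ that do not depend on $\Pi$. The state $\sigma_j$ determines $Y_{<j}$, has unexplored set $W_j\subseteq U_j$, and has divergence at most $\Lambda_jk$. The constant $\Lambda_j$ depends only on $j$ and $\epsilon$. Initially nothing is explored, and $\Lambda_1=0$.

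Given $\sigma_j$ with $j<s$, use the notation of Lemma 8 for stage $j$. The threshold $d$ will be chosen below in terms of $\epsilon$ and $\Lambda_j$. Put $W'=\{i\in W_j:r_i<d\}$, and call an ordinary test $t$ *small* if $p|t\cap W'|\le d^{-2}$. We obtain $\sigma_{j+1}$ in three steps, making all choices by a fixed rule.

1. Explore $W_j\setminus W'$.
2. While some small test has an unexplored item but no explored defective, explore all its unexplored items. Call each set explored in this way a *piece*.
3. Record the results of the tests that are not small. The results of the small tests are already determined. Then explore all items in negative tests.

Each item of $W'$ lies in fewer than $d$ ordinary tests, so at most $d^3k$ ordinary tests are not small. By part 1 of Lemma 8, we may take $\Lambda_{j+1}=\Lambda_j+d^3+O(1)$.

At the end, $W_s\subseteq U$ has expected size $O(pn)$. Lemma 9, with $G=W_s$ and $\gamma$ a constant multiple of $p$, gives

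$$\mathbb E|X\cap W_s|=o(k).\tag{11}$$

**Exceptional defectives.** Fix $j<s$. A test is *private* for $a$ if $a$ is its only defective. We declare five kinds of defective in $W_j$ *exceptional* at stage $j$.

*(a) Those $a$ with $r_a\ge d$ and fewer than $r_a/8$ private tests in $\mathcal N_a$.*

Select each of these independently with probability $1/16$. Given that $a$ is selected, each of its nonprivate tests lacks an unselected defective with probability at most $1/16$. By Markov's inequality, with probability at least $1/2$, at least $3r_a/4$ tests of $\mathcal N_a$ contain an unselected defective. Let $S$ be the set of selected items for which this happens.

Let $G(x)$ consist of those $i\in W_j$ with $r_i\ge d$ for which $x$ meets at least $3r_i/4$ tests of $\mathcal N_i$. Then $S\subseteq G(X\setminus S)\subseteq G(X)$. By part 2 of Lemma 8, Lemma 9 applies with $\gamma=24/d$. The expected number of defectives of kind (a) is at most $32\,\mathbb E|S|$.

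*(b) Those that are crowded.*

Here Lemma 9 applies with $G$ the set of crowded items of $W_j$, and $\gamma=324/(\delta^4\sqrt d)$.

*(c) Both members of each pair in a maximal family of disjoint close pairs.*

For $i\in W'$, let $\Gamma'_i$ be the set of other items of $W'$ that share a small test with $i$. Then $p|\Gamma'_i|\le1/d$. For other $i$ put $\Gamma'_i=\emptyset$. A *close pair* is a pair $(i,b)$ of defectives in $W_j$ such that $i$ is not crowded and $b\in\Gamma_i\cup\Gamma'_i$.

Let $S$ be the set of second members of the pairs in the family. Let $G(x)$ be the union of $W_j\cap(\Gamma_i\cup\Gamma'_i)$ over the uncrowded $i\in x\cap W_j$. Then $S\subseteq G(X\setminus S)$, and Lemma 9 applies with $\gamma=2/\sqrt d$.

We now choose $d$ so large that kinds (a), (b) and (c) have expected total size at most $\epsilon k$. Maximality in (c) gives the following property:

$$\text{if }i,b\in X\cap W_j\text{ and }b\in\Gamma_i\cup\Gamma'_i,\text{ then }i\text{ or }b\text{ is exceptional.}\tag{12}$$

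For a test $t\in\mathcal N_a$ that is private for $a$, define its *trace* to be $\{b\in t\cap U\cap W_j:r_b\le r_a\}$.

*(d) Those $a$ with $r_a\ge d$, not of kind (a), for which fewer than $r_a/16$ private tests have traces of size at most $m$.*

For such an $a$, the sizes of its traces sum to at least $mr_a/16$. Let each such $a$ charge $1/r_a$ to every member of each of its traces. An item $b\in U\cap W_j$ is charged at most once for each test in $\mathcal N_b$, and at most $1/r_b$ each time. The total charge is thus at most $|U|$. So the expected number of kind (d) is at most $16\,\mathbb E|U|/m\le\epsilon k$.

Consider any other defective $a\in W_j$ with $r_a\ge d$. Its traces of size at most $m$, counted with multiplicity, number at least $r_a/16$. We use the maximal-kernel argument familiar from sunflower lemmas (see [4]). Choose a maximal set $F_a\ni a$ that is contained in at least $\beta^{|F_a|-1}r_a/16$ of these traces. Then $|F_a|\le m$, so $F_a$ lies in at least $\delta r_a$ tests of $\mathcal N_a$.

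Remove $F_a$ from each of these traces that contains it, and call the remainders *petals*. By maximality, every item lies in less than a fraction $\beta$ of the petals. So either some petal is empty, or we can greedily choose at least $1/(\beta m)$ disjoint petals.

*(e) Those $a$ just considered that have no petal contained in $\Pi$.*

The petals do not depend on $\Pi$. By the choice of $\beta$, the expected number of kind (e) is at most $\epsilon k$.

Writing $\mathcal E_j$ for the set of all exceptional defectives at stage $j$, we have $\mathbb E|\mathcal E_j|\le3\epsilon k$.

**The code.** We describe $X$ to a decoder who knows $Y$ and $\Pi$. The decoder knows that items outside $U$ are nondefective. Call an item of $U$ *unknown* until its status has been described.

We describe unknown items in batches. A batch of size $f$ is either sent *plainly*, in $f$ bits, or with the *short code*. The short code gives probability $\epsilon2^{-f}$ to every pattern, and a further $(1-\epsilon)/f$ to each pattern with one defective. We measure length by minus the logarithm of this probability. The short code *succeeds* if the batch has exactly one defective, and its length is then at most $f-1+2\epsilon$. Otherwise it *fails*, and its length is at most $f+\log(1/\epsilon)$.

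First send $U\cap\Pi$ plainly. Then go through $j=1,\dots,s-1$. We ensure that the decoder always knows the status of every explored item, so that it can follow the exploration. At the start of stage $j$, every unknown item therefore lies in $W_j$.

*Step 1.* While some unknown item has $r_a\ge d$, take an unknown item $a$ with $r_a$ largest. Look for a test $t\in\mathcal N_a$ such that

- $t$ is positive and contains no known defective, and
- the set $F$ of unknown items of $t$ lies in at least $\delta r_a$ tests of $\mathcal N_a$.

If there is one, send $F$ with the short code. Otherwise send $a$ plainly.

If $a$ is a nonexceptional defective, such a test exists. Indeed, take a private test of $a$ whose petal lies in $\Pi$. Since $r_a$ is largest, the unknown items of this test lie in its trace. They avoid $\Pi$, so they lie in $F_a$.

Every batch $F$ sent with the short code contains a defective. If it contains two, say $b$ and $b'$, then they share at least $\delta r_a\ge\delta\max(r_b,d)$ ordinary tests, so $b'\in\Gamma_b$. By (12), $F$ contains at most one nonexceptional defective.

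*Step 2.* For each piece in turn, send its unknown items, if there are any. Use the short code if the piece contains no known defective, and send them plainly otherwise.

A piece with an unknown item comes from a positive test with no explored defective, so it contains a defective. By (12), it contains at most one nonexceptional defective. If its only defective is unknown, the short code is used and succeeds.

Step 3 of the exploration needs no message. After stage $s-1$, send any remaining unknown items plainly.

Every failure at stage $j$ involves an exceptional defective, so there are at most $|\mathcal E_j|$ failures. Now suppose a nonexceptional defective is described at stage $j$, but not in a success. Then it is the only nonexceptional defective in a Step 1 batch or a piece that also contains an exceptional one. The Step 1 batches are disjoint, and so are the pieces. Including the exceptional defectives themselves, at most $3|\mathcal E_j|$ defectives are described at stage $j$ outside successes.

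The total number of successes is therefore at least

$$|X|-|X\cap\Pi|-|X\cap W_s|-3\sum_{j<s}|\mathcal E_j|.$$

By (11), this has expectation at least $(1-\epsilon-9s\epsilon-o(1))k$. The expected number of failures is at most $3s\epsilon k$. Each item of $U$ is described once, and entropy is at most expected code length. Hence

$$\mathbb H(X\mid Y)=\mathbb H(X\mid Y,\Pi)\le\mathbb E|U|-k+O\bigl(s\epsilon\log(1/\epsilon)\bigr)k+o(k).$$

Substituting in (10), and letting $p\to0$ and then $\epsilon\to0$, gives $R\ge k-o(k)$.

**Three stages.** Finally, take a three-stage algorithm that may confirm in every stage. Delete the individual tests of stage 2. Replace stage 3 by individual tests of all items not cleared by the remaining tests. The new algorithm is conservative, with one confirmation stage.

Consider an item in its last stage whose own test was not deleted. This item was uncleared after two stages of the original algorithm. The set of all items then uncleared is a possible defective set, so the original algorithm tested this item alone in stage 1 or stage 3. If it did so in stage 1, the item is defective. Stage 1 is fixed in advance, so the expected number of such items is at most $p\,\mathbb ET=O(pkL)=o(k)$.

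Every other test in the new last stage replaces one that was removed. Thus $A_{3,1}(p)\le A_{3,3}(p)+o(p)$, and the bound for $A_{3,3}$ follows. ∎

## References

[1] M. Aldridge. Conservative two-stage group testing in the linear regime. arXiv:2005.06617.

[2] M. Aldridge. Rates of adaptive group testing in the linear regime. arXiv:1901.09687.

[3] M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002.

[4] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[5] I. Armendáriz, P. A. Ferrari, D. Fraiman, J. M. Martínez and S. Ponce Dawson. Group testing with nested pools. arXiv:2005.13650.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick. Optimal group testing. arXiv:1911.02287.

[7] R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics* 14, 1943.

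[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[9] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory* 56, 2010.

[10] M. Mézard and C. Toninelli. Group testing with random pools: optimal two-stage algorithms. arXiv:0706.3104.

[11] J. Scarlett. Noisy adaptive group testing: bounds and algorithms. arXiv:1803.05099.

[12] J. Scarlett and V. Cevher. Phase transitions in group testing. *ACM–SIAM Symposium on Discrete Algorithms*, 2016.

[13] A. Sterrett. On the detection of defective members of large populations. *Annals of Mathematical Statistics* 28, 1957.

[14] N. Zaman and N. Pippenger. Asymptotic analysis of optimal nested group-testing procedures. *Probability in the Engineering and Informational Sciences* 30, 2016.

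[15] Multi-stage group testing with $(r,s)$-regular design algorithms. arXiv:2504.00611.
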